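# Saving One Memory State Is NP-Hard for Membership Queries in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a reward automaton by experiment must steer its environment through prescribed traces. Topper, Atia, Trivedi, and Velasquez proved that deciding whether a positional policy can produce a given trace is NP-complete. At the other extreme, an optimal controller with $k$ memory states for a trace of length $k$ is computable in polynomial time. We show that in stochastic environments, unless $\mathbf{P}=\mathbf{NP}$, no efficient planner can always save even one of these states when a perfect positional policy exists.

For a trace of $k\ge2$ distinct letters, it is NP-hard to distinguish two cases. In the first, a positional policy produces the trace with probability 1. In the second, every randomized controller with $m<k$ states produces it with probability at most $(m/k+\eta)^k$, where $\eta$ may be exponentially small. The length $k$ may be fixed or polynomially large in the size of the environment. Over two letters, we prove the same statement with the bound $\min\{m/k,1/2\}+\eta$.

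## Introduction

Planning with non-Markovian rewards is usually reduced to Markovian planning by taking the product of the environment with an automaton. The automaton becomes the memory of the agent. The same device lets an agent execute the membership queries of $L^*$ (Angluin 1987): to produce a trace $w$, it counts the letters seen so far. This takes $|w|$ memory states, even in environments where no memory is needed.

It is natural to ask whether an efficient planner can use fewer. Topper et al. (2022) showed that removing the memory altogether is NP-hard. Their theorem leaves room for compromise. When a positional solution exists, one might hope to find a controller with a few states, or a randomized controller that succeeds most of the time.

In this paper, we rule out such compromises for known, fully observable, stochastic environments. Assume $\mathbf{P}\ne\mathbf{NP}$ and suppose that some positional policy produces $w$ with probability 1. We prove that no polynomial-time planner can always find a controller with $|w|-1$ states that succeeds with probability at least $1/e$. The letter counter therefore has exactly the best approximation ratio for memory, as a function of $|w|$. We also bound the success probability at every smaller memory size and give a version for two letters.

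For contrast, we observe that under deterministic dynamics, if the letters of $w$ are distinct and each labels one state, the same promise lets us find a controller with logarithmically many states.

## Related Work

Active inference of reward automata is studied in (Gaon and Brafman 2020; Xu et al. 2021). The closest work is (Topper et al. 2022), which asks whether a trace is *possible* under a positional policy. Its reduction uses deterministic dynamics, where possibility and probability 1 coincide. We study the probability of success, which matters whenever a query or a plan must be executed.

Under deterministic dynamics, memory corresponds to congestion in directed routing. For congestion minimization, randomized rounding gives a logarithmic approximation (Raghavan and Thompson 1987), and nearly logarithmic hardness is known under a stronger assumption than $\mathbf{P}\ne\mathbf{NP}$ (Chuzhoy et al. 2007). Other hardness results concern partial observability (Lusena, Goldsmith, and Mundhenk 2001), the size of strategies in $\omega$-regular games (Ehlers 2011), memory structures that suffice in all arenas (Bouyer et al. 2023), and positional policies for relational properties (Gerlach et al. 2026). We know of no earlier gap between one state and the full counter.

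For constant $k$, a qualitative form of our gadget can be obtained from the hardness of coloring rainbow-colorable hypergraphs (Guruswami and Lee 2018): the environment draws an edge and the agent picks one of its vertices. That route stops at logarithmic $k$, beyond which a random 2-coloring is proper. Our gadget has size polynomial in $k$ and does not use the PCP theorem.

We borrow several ideas. Umans (1999) amplifies gaps with dispersers, and Marx (2013) uses perfect hashing inside monotone circuits. Checking a claim by repeated bisection comes from refereed games (Feige and Kilian 1997). The algebra in Lemma 2 is the list-recovery argument for folded Reed–Solomon codes (Guruswami and Rudra 2008; Guruswami, Umans, and Vadhan 2009). The link between determinants and colliding particles goes back to Karlin and McGregor (1959). Dantam and Mayr (2026) use eigenvalues of low-rank matrices to bound the memory of randomized strategies.

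## Preliminaries

We use the model of (Topper et al. 2022), given explicitly with rational probabilities, and write $[k]=\{1,\dots,k\}$.

**Definition 1** (Non-Markovian Reward Decision Process)**.** *An NMRDP $M=(X,x_0,A,P,\mathsf{AP},L,R)$ has finite state and action sets $X$ and $A$, an initial state $x_0$, transition probabilities $P$, a labeling $L:X\to2^{\mathsf{AP}}\cup\{\varepsilon\}$, and a reward $R:X^*\to\{0,1\}$.*

The trace of a run is the concatenation of its labels, where $\varepsilon$ is the empty string. A run *realizes* $w$ if its trace begins with $w$. The reward plays no role in the proofs. To read the results as statements about planning, let $R$ reward the completion of $w$.

**Definition 2** (Controller)**.** *An $m$-state controller has a memory set $Z$ of size $m$ and an initial distribution on $Z$. In configuration $(x,z)\in X\times Z$, it draws an action $a$ from a distribution depending on $(x,z)$. After the transition to $x'$, it draws its next memory state from a distribution depending on $(x,z,a,x')$.*

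Thus a controller may update its memory at every step, and the configurations form a Markov chain. A *positional policy* is a deterministic one-state controller. Let $v_m(M,w)$ be the supremum, over $m$-state controllers, of the probability of realizing $w$.

## Complexity

We first formulate the question as a promise problem.

**Definition 3** (Bounded-Memory Query (BMQ) Problem)**.** *Given an NMRDP $M$ and a trace $w$ of length $k\ge2$, distinguish the case where a positional policy realizes $w$ with probability 1 from the case $v_{k-1}(M,w)<1/e$.*

We reduce from the following NP-complete problem (Schaefer 1978).

**Definition 4** (Positive 1-in-3 SAT)**.** *Given a nonempty family $\varphi$ of three-element subsets of $\{0,\dots,n-1\}$, is there $u\in\{0,1\}^n$ with $\sum_{j\in E}u_j=1$ for all $E\in\varphi$?*

By adding unused variables, we assume that $n\ge4$ is a power of two and $|\varphi|\le n$.

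**Theorem 1.** *Given $\varphi$ and integers $k\ge2$ and $s\ge1$, let $\eta=2^{-s}$ and let $w=\ell_1\cdots\ell_k$ consist of distinct letters. In time polynomial in $n$, $k$ and $s$, one can construct an NMRDP $M$ with the following properties.*

1. *Every word over the letters of $w$ is realized with probability 1 by some controller. Every run emits each successive letter within polynomially many steps.*
2. *If $\varphi$ is satisfiable, a positional policy realizes $w$ with probability 1.*
3. *If $\varphi$ is unsatisfiable, then $v_m(M,w)\le(m/k+\eta)^k$ for all $1\le m<k$.*

**Theorem 2.** *The same holds for the two-letter trace $w=\ell_1^{k-1}\ell_2$, with the bound in item 3 replaced by $v_m(M,w)\le\min\{m/k,1/2\}+\eta$.*

The proofs rest on a gadget with one entry and many exits. If $\varphi$ is satisfiable, $k$ policies can use pairwise disjoint sets of exits. Otherwise, any $k$ policies all use some common exit. We arrange $k$ copies of the gadget so that they share their exits. In the first case, the exit tells the agent which copy it came from. In the second case, it must sometimes remember this itself. Repeating the arrangement makes the loss of information almost certain.

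### The Exits

Let $q$ and $p$ be the least primes satisfying
$$q>256\,n^2k^6(24n)^{12},\qquad p>2n^2q^{48}.$$
Both are polynomially bounded, so they and the field representations below can be found by exhaustive search. We do not optimize exponents.

Let $G=\mathbb F_{q^3}$ and $D=\lfloor q^2/(2nk)\rfloor$, so that $D\ge q^2/(4nk)$. Fix $\Delta\subseteq G$ of size $D$. The set of *exits* is $U=\Delta\times G$.

A *token* is an element $c\in\mathbb F_q^{12}$. Fix a bijection $c\mapsto g_c$ from tokens to polynomials over $G$ of degree at most 3. The *footprint* of $c$ with *shift* $\sigma\in G$ is
$$N(c,\sigma)=\{(d,\ g_c(d)+\sigma):d\in\Delta\}.$$

**Lemma 1.** *Any list of at most $2nkq$ tokens, with repetitions allowed, can be given shifts that make their footprints pairwise disjoint.*

*Proof.* Choose the shifts one at a time. Before each choice, fewer than $2nkqD\le q^3$ exits are occupied. Each occupied exit excludes exactly one of the $q^3$ shifts. □

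For $u\in\mathbb Z^n$, let $f_u(\xi)=\sum_j u_j\xi^j$. Fix a generator $\gamma$ of $\mathbb F_q^*$. For $\alpha\in\mathbb F_q$, define the token
$$\lambda_\alpha(u)=\big(f_u(\alpha),f_u(\gamma\alpha),\dots,f_u(\gamma^{11}\alpha)\big).$$

Given $B\subseteq U$, call a token $c$ *cheap* if $|N(c,\sigma)\cap B|<D/(2k)$ for some $\sigma$. Call $u\in\{0,1\}^n$ *plausible* if $\lambda_\alpha(u)$ is cheap for at least $q/2$ values of $\alpha$. These are the tokens and vectors that could help an agent to avoid $B$.

**Lemma 2.** *If $|B|\ge|U|/k$, then at most $q^{12}$ vectors are plausible.*

*Proof.* Fix $\sigma$ and draw $c$ uniformly. Then $|N(c,\sigma)\cap B|$ is a sum of $D$ four-wise independent indicators, with mean $|B|/|G|\ge D/k$. Its fourth central moment is at most $D/4+3D(D-1)/16\le D^2$. By Markov's inequality applied to this moment, the sum is below $D/(2k)$ with probability at most $16k^4/D^2$. A union bound over $\sigma$ shows that the fraction of cheap tokens is at most
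$$\frac{16k^4q^3}{D^2}\le\frac{256\,n^2k^6}{q}<(24n)^{-12}.$$

Put $h=\lceil q/(24n)\rceil$. There are fewer than $h^{12}$ cheap tokens. Hence some nonzero $\Phi\in\mathbb F_q[Y_0,\dots,Y_{11}]$, of degree at most $h-1$ in each variable, vanishes on all of them. If $u$ is plausible, the polynomial
$$\Phi\big(f_u(\xi),f_u(\gamma\xi),\dots,f_u(\gamma^{11}\xi)\big)$$
has at least $q/2$ roots and degree at most $12(h-1)(n-1)<q/2$. It is therefore zero.

For a generator $\gamma$, the polynomial $\xi^{q-1}-\gamma$ is irreducible over $\mathbb F_q$ (see Guruswami and Rudra 2008). In the field $\mathbb F_q[\xi]/(\xi^{q-1}-\gamma)$ we have $\xi^q=\gamma\xi$, and so $f_u(\gamma^j\xi)=f_u(\xi)^{q^j}$. Every plausible $u$ thus gives a root $f_u$ of
$$\Phi(Y,Y^q,\dots,Y^{q^{11}}).$$
Since $h\le q$, distinct monomials of $\Phi$ give distinct powers of $Y$. This polynomial is therefore nonzero, and its degree is below $q^{12}$. Since $n\le q-1$, distinct vectors give distinct field elements. □

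### The Gadget

For $E\in\varphi$, let $\lambda_E(u)=(\sum_{j\in E}u_j,0,\dots,0)\in\mathbb F_q^{12}$. A *test* is one of the maps $\lambda_E$ or $\lambda_\alpha$. All tests are additive.

An *interval* is one of the $2n-1$ sets obtained by repeatedly halving $I^*=\{0,\dots,n-1\}$, including $I^*$ itself. The halves of $I$ are denoted $I_0$ and $I_1$.

A *claim* is a tuple $\kappa=(r,I,y,\lambda,c)$, where $r,y\in\mathbb F_p$, $I$ is an interval, $\lambda$ is a test, and $c$ is a token. A vector $u\in\{0,1\}^n$ *matches* $\kappa$ if it is zero outside $I$ and satisfies
$$f_u(r)\equiv y\pmod p,\qquad\lambda(u)=c.$$
We call $f_u(r)\bmod p$ the *fingerprint* of $u$.

The gadget is the decision process given by the following rules. All draws are uniform and are made by the environment. A rule with several steps uses intermediate states, which record its argument and the values selected so far in that rule.

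- **Entry.** Draw $r\in\mathbb F_p$. The agent picks $y\in\mathbb F_p$. Draw $E\in\varphi$ and go to $\mathrm{Check}(r,I^*,y,\lambda_E,(1,0,\dots,0))$.
- **Check$(\kappa)$.** With probability $1/2$, go to $\mathrm{Split}(\kappa)$. Otherwise, draw $\alpha\in\mathbb F_q$ and let the agent pick a token $c'$. Then go to $\mathrm{Pay}(c')$ or $\mathrm{Split}(r,I,y,\lambda_\alpha,c')$, each with probability $1/2$.
- **Split$(\kappa)$, for $|I|>1$.** The agent picks $y_0,y_1,c_0,c_1$ with $y_0+y_1=y$ and $c_0+c_1=c$. Draw $b\in\{0,1\}$ and go to $\mathrm{Check}(r,I_b,y_b,\lambda,c_b)$.
- **Split$(\kappa)$, for $|I|=1$.** If one of the two vectors that are zero outside $I$ matches $\kappa$, go to $\mathrm{Pay}(0)$. Otherwise, go to an exit drawn from $U$.
- **Pay$(c)$.** The agent picks $\sigma\in G$. Go to an exit drawn from $N(c,\sigma)$.

The gadget can be built in time polynomial in $n$ and $k$. Every run reaches an exit in $O(\log n)$ steps.

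**Lemma 3.** *If $\varphi$ is satisfiable, the gadget has positional policies $\pi_1,\dots,\pi_k$ whose sets of reachable exits are pairwise disjoint.*

*Proof.* Let $u$ satisfy $\varphi$, and let $u^I$ agree with $u$ on $I$ and be zero elsewhere. All $k$ policies answer truthfully:

- In Entry, they pick $y=f_u(r)$.
- In Check, they pick $c'=\lambda_\alpha(u^I)$.
- In Split, they pick $y_b=f_{u^{I_b}}(r)$ and $c_b=\lambda(u^{I_b})$.

By induction along a run, $u^I$ matches every claim reached with interval $I$. Additivity makes the choices in Split legal. Every choice depends only on the current state, and choices at unreachable states are arbitrary.

The only tokens that reach Pay are $0$ and the $\lambda_\alpha(u^I)$. There are at most $(2n-1)q+1\le2nq$ of these. Apply Lemma 1 to $k$ copies of this set, and let $\pi_i$ use the shifts of the $i$th copy. □

**Lemma 4.** *Suppose $\varphi$ is unsatisfiable and $|B|\ge|U|/k$. Every policy, even one that is randomized and history-dependent, exits in $B$ with probability at least $\beta=1/(8kn^5)$.*

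*Proof.* Let $V(x)$ be the minimum, over all policies, of the probability of exiting in $B$ from state $x$. Since the gadget is acyclic, $V$ is given by backward induction.

We define a set $C_I$ of *candidates* for each interval. If $|I|=1$, it consists of the two vectors that are zero outside $I$. Otherwise, it consists of all sums $u^0+u^1$ in which each $u^b$ is plausible and zero outside $I_b$. By Lemma 2, $|C_I|\le q^{24}$.

Call $r$ *good* if the fingerprint is injective on every $C_I$. Two distinct vectors have equal fingerprints for fewer than $n$ values of $r$. So at most $2n\cdot(q^{48}/2)\cdot n<p/2$ values are not good.

Fix a good $r$ and put $\omega_j=16^{-j}/(2k)$. We prove two statements by induction on $j$, for all claims $\kappa=(r,I,y,\lambda,c)$ with $|I|=2^j$.

(a) If no member of $C_I$ matches $\kappa$, then $V(\mathrm{Split}(\kappa))\ge\omega_j$.

(b) If no plausible vector matches $\kappa$, then $V(\mathrm{Check}(\kappa))\ge\omega_j/8$.

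For $j=0$, the exit in (a) is uniform, so it lies in $B$ with probability at least $1/k$. For $j>0$, consider any choice of the agent in Split. If both resulting claims were matched by plausible vectors, their sum would be a member of $C_I$ matching $\kappa$. Hence (b) applies to at least one of them, and
$$V(\mathrm{Split}(\kappa))\ge\tfrac12\cdot\omega_{j-1}/8=\omega_j.$$

We next derive (b) from (a) for the same $j$. If no member of $C_I$ matches $\kappa$, the direct move to Split gives $V(\mathrm{Check}(\kappa))\ge\omega_j/2$. Otherwise, some $u\in C_I$ matches $\kappa$. It is not plausible, and it is the only member of $C_I$ with fingerprint $y$. With probability at least $1/4$, the rule draws an $\alpha$ for which $\lambda_\alpha(u)$ is not cheap. There are then two cases.

- The agent picks $c'=\lambda_\alpha(u)$. With probability $1/2$ it reaches $\mathrm{Pay}(c')$, whose value is at least $1/(2k)\ge\omega_j$.
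- The agent picks $c'\ne\lambda_\alpha(u)$. With probability $1/2$ it reaches Split with a claim that no member of $C_I$ matches. By (a), this state has value at least $\omega_j$.

This proves (b).

Finally, Entry draws a good $r$ with probability at least $1/2$. Whatever $y$ the agent then picks, at most one member of $C_{I^*}$ has fingerprint $y$. Such a member violates some $E\in\varphi$, and it also does so modulo $q$ because $q>3$. With probability at least $1/n$, therefore, no member of $C_{I^*}$ matches the first claim. The run then moves directly to Split with probability $1/2$. By (a),
$$V(\mathrm{Entry})\ge\frac12\cdot\frac1n\cdot\frac12\cdot\frac{1}{2kn^4}=\beta.\qquad\square$$

### The Environment

Set
$$\delta=\frac{\beta}{k|U|},\qquad\rho=2^{k+1}\eta^{-k},\qquad T=\delta^{-2}k\log_2\rho.$$
The integer $T$ is polynomial in $n$, $k$ and $s$.

The NMRDP $M$ consists of $T$ *layers* and states $t_1,\dots,t_k$. Each layer has $k$ copies of the gadget, called *lanes*, which share their exits and are otherwise disjoint. They are connected as follows.

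- At an exit of any layer but the last, action $i\in[k]$ leads to the entry of lane $i$ in the next layer.
- At an exit of the last layer, action $i$ leads to $t_i$.
- State $t_i$ leads to the entry of lane $i+1$ in the first layer, with $k+1$ read as $1$.

The initial state is the entry of lane 1 in the first layer. An action that is unspecified at a state duplicates a specified one. All states other than the $t_i$ have label $\varepsilon$, and $t_i$ is labeled by the $i$th letter of $w$.

Fix an $m$-state controller. Let $K$ be the stochastic matrix, indexed by $[k]\times Z$, that describes one pass through the layers. Its rows are the configurations at the entries of the first layer, and its columns are the configurations at the states $t_i$. The next lemma says that, when $\varphi$ is unsatisfiable, $K$ behaves like a matrix of rank $m$. A matrix is *substochastic* if it is nonnegative with row sums at most 1.

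**Lemma 5.** *Suppose $\varphi$ is unsatisfiable and $m<k$. Let $F$ and $F'$ be substochastic matrices such that $H=FKF'$ is $k\times k$. Then at most $m$ eigenvalues of $H$, counted with multiplicity, have modulus at least $\eta$. In particular, $\operatorname{tr}H\le m+k\eta$.*

*Proof.* For a substochastic matrix $W$, define
$$\tau_j(W)=\max_{|S|=j}\ \sum_{|J|=j}|\det W_{S,J}|,$$
where $S$ ranges over sets of rows and $J$ over sets of columns. The Cauchy–Binet formula gives $\tau_j(WW')\le\tau_j(W)\tau_j(W')$. Bounding each determinant by the permanent gives $\tau_j(W)\le1$. If $W$ is stochastic, it also bounds the sum for $S$ by the probability that independent samples from the rows in $S$ are all distinct.

Let $m<j\le k$. Let $W$ be the transition matrix from the entry configurations of one layer to its exit configurations $U\times Z$, and consider any $j$ rows. Each row describes a policy in the gadget. In each row, the exits of probability below $\beta/|U|$ have total probability below $\beta$. By Lemma 4, there are fewer than $|U|/k$ of them.

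Since $j\le k$, some exit $x$ has probability at least $\beta/|U|$ in all $j$ rows. Each row therefore gives probability at least $\delta$ to some configuration $(x,z)$. Since $j>m$, two rows do so for the same $z$. Their samples coincide with probability at least $\delta^2$, and so $\tau_j(W)\le1-\delta^2$.

The matrix $H$ is a product of substochastic matrices, $T$ of which have this form. Thus
$$\tau_j(H)\le(1-\delta^2)^T\le\rho^{-k}\qquad(m<j\le k).$$

Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $H$, and put $\chi(\xi)=\prod_i(1+\mu_i\xi)$. The coefficient of $\xi^j$ is the sum of the principal minors of order $j$, so its modulus is at most $\binom kj\tau_j(H)$. Consequently $|\chi(\xi)|\le2^k\rho^m$ on the circle $|\xi|=\rho$. Jensen's formula now gives
$$\prod_i\max\{1,\rho|\mu_i|\}\le2^k\rho^m.$$
If $m+1$ eigenvalues had modulus at least $\eta$, we would have $(\rho\eta)^{m+1}\le2^k\rho^m$. This implies $\rho\le2^k\eta^{-k}$, a contradiction. The trace bound follows because all eigenvalues of a substochastic matrix have modulus at most 1. □

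*Proof of Theorem 1.* Every pass takes $O(T\log n)$ steps, and its last action selects the next letter freely. This proves item 1.

Suppose $\varphi$ is satisfiable. Use the policy $\pi_i$ of Lemma 3 in lane $i$ of every layer, and play action $i$ at the exits that $\pi_i$ can reach. These sets of exits are disjoint, so this defines a positional policy. A pass that starts in lane $i$ stays in lane $i$ and ends at $t_i$. This proves item 2.

Suppose $\varphi$ is unsatisfiable, and fix an $m$-state controller with $m<k$. For each $i$, choose the memory state $z_i$ that maximizes the probability that a pass starting in lane $i$ ends at $t_i$. Let $H_{ij}$ be the probability that a pass starting in lane $i$ with memory $z_i$ ends at $t_j$. Then $H=FKF'$, where $F$ selects the rows $(i,z_i)$ and $F'$ forgets the memory.

To realize $w$, the $i$th pass must start in lane $i$ and end at $t_i$, for every $i\in[k]$. By the Markov property, the inequality of arithmetic and geometric means, and Lemma 5, this has probability at most
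$$\prod_iH_{ii}\le\left(\frac{\operatorname{tr}H}{k}\right)^k\le\left(\frac mk+\eta\right)^k.\qquad\square$$

*Proof of Theorem 2.* Items 1 and 2 follow as before. For item 3, fix an $m$-state controller with $m<k$. Let $\theta_j$ be the probability of realizing $\ell_1^j\ell_2$, and put $\theta=\theta_{k-1}$.

For $0\le i<k$, let the entries in row $i$ of $F$ be the probabilities that the first $i$ letters are all $\ell_1$ and pass $i+1$ starts in a given configuration. For $0\le j<k$, let the entries in column $j$ of $F'$ be the probabilities of realizing $\ell_1^{k-1-j}\ell_2$ from a given configuration at a labeled state, counting the label of that state. None of these $k$ words is a prefix of another, so $F'$ is substochastic, as is $F$.

The Markov property shows that $H=FKF'$ has entries $H_{ij}=\theta_{k-1+i-j}$. Every diagonal entry equals $\theta$, so Lemma 5 gives $\theta\le m/k+\eta$.

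The off-diagonal entries of each row sum to at most $1-\theta$. By Gershgorin's theorem, every eigenvalue has modulus at least $2\theta-1$. Since $m<k$, Lemma 5 provides an eigenvalue of modulus below $\eta$. Hence $\theta\le1/2+\eta$. □

**Corollary 1.** *The BMQ problem is NP-hard for every fixed $k\ge2$. It is also NP-hard on instances with $k\ge|X|^\zeta$, for some absolute constant $\zeta>0$. In either setting, unless $\mathbf P=\mathbf{NP}$:*

1. *The least number of memory states needed to realize $w$ with probability 1 cannot be approximated in polynomial time within any factor below $k$.*
2. *No polynomial-time algorithm finds an explicit $(k-1)$-state controller with success probability at least $1/e$ whenever a positional policy has success probability 1.*

*Proof.* Apply Theorem 1 with $s=\lceil\log_2(3k^2)\rceil$. Then $1-1/k+\eta<e^{-1/k}$, so $v_{k-1}(M,w)<1/e$ when $\varphi$ is unsatisfiable. For the second setting, take $k=n$, which gives $|X|\le k^{O(1)}$.

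The least memory is 1 in the satisfiable case. It is $k$ otherwise, since the letter counter succeeds. This proves item 1. The success probability of an explicit controller can be computed in polynomial time by solving a linear system, so an algorithm as in item 2 would decide $\varphi$. □

## Methodology

We now give the upper bounds against which these results should be measured. Both propositions are applications of standard methods.

**Proposition 1.** *Given any NMRDP and a trace $w$ of length $k\ge1$, one can compute in polynomial time a deterministic $k$-state controller that maximizes, over all policies, the probability of realizing $w$.*

*Proof.* Take the product of $M$ with a counter in $\{0,\dots,k-1\}$ that records the number of letters matched. A wrong letter leads to a failure sink, and the $k$th correct letter leads to a success sink. Linear programming yields a positional policy on the product that maximizes the probability of reaching success (Puterman 1994). Use the counter as memory. □

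When $w$ can be realized with probability 1, this approximates the least memory within a factor of $k$. Corollary 1 shows that the factor is optimal.

When $m$ divides $k$, the bound in Theorem 1 is also exact for the environments we constructed, up to $\eta$. Divide $[k]$ into $m$ equal blocks, and let the controller remember the block of the lane in which the current pass began. At the last exit, it picks an action uniformly from that block. It realizes $w$ with probability $(m/k)^k$.

Each letter in Theorem 1 labels exactly one state. For such instances, a polynomial memory gap requires stochastic transitions unless $\mathbf P=\mathbf{NP}$.

**Proposition 2.** *Suppose the transitions are deterministic, the letters of $w$ are distinct, and each labels exactly one state. If a positional policy realizes $w$, then a deterministic controller with $O(\log|X|)$ states that realizes $w$ can be found in polynomial time.*

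*Proof.* Let $t_i$ carry the $i$th letter, and put $t_0=x_0$. The positional run repeats no state before reaching $t_k$, since it would otherwise cycle forever. Hence there are unit flows from $t_{i-1}$ to $t_i$, for $i\in[k]$, that pass only through unlabeled states and place total load at most 1 on each. Such flows can be found by linear programming.

Given unit flows of load at most 1, one can select in deterministic polynomial time one path from each flow so that every load is $O(\log|X|)$ (Raghavan and Thompson 1987; Raghavan 1988). The concatenation of these paths has trace $w$ and visits each state $O(\log|X|)$ times. Let the memory record which visit to the current state is taking place. The state and memory then determine the position on the walk, and hence the next action and memory state. □

## Conclusion

In stochastic environments, the hardness of executing a membership query extends from positional policies to every controller smaller than the letter counter. It persists under randomization, a constant probability of failure, and the promise that a perfect positional policy exists. Unless $\mathbf P=\mathbf{NP}$, the optimal approximation ratio for memory as a function of the trace length $k$ is therefore exactly $k$. As a function of $|X|$, our lower bound is polynomial with a small exponent, and we leave the best exponent open.
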